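# Signal Reconstruction from Gaussian Random Projections in Arbitrary and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for noisy compressive sampling usually describe the noise by its variance. Here the minimax error is determined for every i.i.d. noise distribution, up to constant factors in the error and in the number $k$ of projections. The projections are Gaussian, $k$ is large, the signal length $n$ is at least $k^{1+\gamma}$ for some $\gamma>0$, and the best $m$-term approximation error decays like $m^{-\alpha}$. Whether the noise law must be known is decided by a transition at $\alpha=1$. For $\alpha<1$, one estimator attains the known-noise optimum, in the same sense, for all laws with exponential tails. For $\alpha>1$ and $n$ polynomial in $k$, there are families of such laws on which knowing the law gives the noiseless rate, while every estimator without that knowledge is held to the rate of Gaussian noise. The upper bounds follow from an oracle inequality that holds for every signal code and every fixed noise sequence.

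**Index Terms:** adaptive estimation, complexity regularization, compressive sampling, Fisher information, minimax lower bounds, random projections

## I. Introduction

A signal whose best $m$-term approximation has average squared error of order $m^{-2\alpha}$ can be recovered from $k$ noiseless random projections with average squared error of order $(k/\log n)^{-2\alpha}$ [1], [2]. Haupt and Nowak [3] obtained the rate $(k/\log n)^{-2\alpha/(2\alpha+1)}$ in Gaussian noise. They noted that their bound extends to other light-tailed symmetric noises, discussed calibration when the noise level is unknown, and left minimax lower bounds open. These remarks lead to two questions. How accurately can a signal be reconstructed in a given noise? Must the noise distribution be known to reach that accuracy?

This paper answers both questions for Gaussian projections of long signals. The part of a signal that has not been resolved adds a Gaussian variable to each sample. At accuracy $r$, the decoder therefore sees the noise blurred at scale $r$. We show that the optimal accuracy is the smallest $r$ at which the Fisher information of the blurred noise pays for a description of the signal. No density, symmetry or moments are required. We then show that, for noise with exponential tails, ignorance of the law costs only constant factors when $\alpha<1$, and can cost a power of $k$ when $\alpha>1$.

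As an illustration, take $\alpha=1/2$ and three noises of equal variance: Gaussian, uniform, and a bounded noise with an atom. The optimal squared errors are of order $(k/\log n)^{-1/2}$, $(k/\log n)^{-2/3}$ and $(k/\log n)^{-1}$. One estimator attains all three without being told which noise is present.

Minimax rates for sparse regression in Gaussian noise are well understood [4], [5]. In fixed dimension, asymptotic adaptation to an unknown law with finite Fisher information is classical [6], [7], as are the faster rates produced by singular densities [8]. Smoothed Fisher information was used for finite-sample location estimation in [9], [10]. Compton and Valiant [11] showed that near-optimal adaptive location estimation is possible for mixtures of symmetric log-concave laws with a common center, but not for all symmetric unimodal laws. Compton and Schramm [12] study finite-sample adaptation to the noise in linear regression. The closest general upper bounds are those for $\rho$-estimators [13], which allow an unknown noise density. They measure approximation error in Hellinger distance, which for discrete noise is maximal however small the error in the signal. To our knowledge, neither a minimax rate valid for every noise law nor the transition at $\alpha=1$ has appeared before.

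Our estimator combines two-part coding [3], [14] with the idea of minimizing the entropy of the residuals [15]. The lower bounds borrow sectioned sparse signals from [16], superposition across scales from [17], partial likelihood ratios from [18], and random perturbations of a density from [19].

Section II states the results, and Section III proves the oracle inequality. Section IV derives the upper bounds for compressible signals, and Section V the lower bounds. Applications and conclusions follow in Sections VI and VII. Four lemmas are proved in the Appendix.

## II. Main Results

Write $\|f\|_n^2=\|f\|^2/n$ for $f\in\mathbb R^n$. We observe the vectors $\phi_j$ and the samples
$$y_j=\phi_j^Tf^*+w_j,\qquad j=1,\dots,k,$$
where the $\phi_j$ are i.i.d. $N(0,I/n)$ and independent of the noise. Thus $\phi_j^Tf\sim N(0,\|f\|_n^2)$. Logarithms are natural.

Let $P$ be any probability law on $\mathbb R$. Let $w\sim P$, and let $G$ be an independent standard normal variable. For $r>0$, denote the law and density of $w+rG$ by $P_r$ and $p_r$. The *information at scale $r$* is
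$$\iota(r)=r^2\int\frac{p_r'(x)^2}{p_r(x)}\,dx .$$
By standard properties of Fisher information, $\iota(r)/r^2$ is nonincreasing, and
$$\frac{r^2}{r^2+\operatorname{var}(w)}\le\iota(r)\le1,\qquad \sqrt{\iota(r)}\ge r\int|p_r'| . \tag{1}$$

Let $\mathcal F$ be a countable collection of signals and $\mathcal Q$ a countable collection of densities on $\mathbb R$. Assign code lengths with $\sum_f e^{-c(f)}\le1$ and $\sum_q e^{-c(q)}\le1$. Put $\mathcal S=\{2^{-1},\dots,2^{-k}\}$. The decoder draws independent standard normal variables $\xi_j$ and minimizes
$$-\sum_{j=1}^k\log q\big(y_j-\phi_j^Tf+d\,\xi_j\big)+\frac{c(f)}{\epsilon}+2c(q) \tag{2}$$
over $f\in\mathcal F$, $d\in\mathcal S$ and $q\in\mathcal Q$. Elements with code length above $k$ are discarded, so the search is finite. Let $\hat f_k$ be the minimizing signal, or $0$ if nothing remains. The cost of describing the noise at scale $s$ is
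$$D(s)=\sup_{s\le r\le2s}\ \inf_{q\in\mathcal Q}\Big\{2c(q)+k\log\sup_x\frac{p_r(x)}{q(x)}\Big\}.$$

**Theorem 1** *Let $w_1,\dots,w_k$ be independent with arbitrary laws, and let $P$ be the average of these laws. Let $f^*\in\mathbb R^n$, $0<\epsilon\le1/10$ and $t>0$. Suppose that $s\in\mathcal S$ and $f_0\in\mathcal F$ satisfy $\|f_0-f^*\|_n\le s$ and*
$$\frac{c(f_0)+\log k+t}{\epsilon}+D(s)<k\Big(\frac{\iota(2s)}{24}-40\,\epsilon\,\iota(s)\Big). \tag{3}$$
*Then $\|\hat f_k-f^*\|_n<3s$ with probability at least $1-2e^{-t}$.*

The laws may be point masses. The theorem therefore covers every fixed noise sequence, with $P$ its empirical distribution.

Now fix an orthonormal basis, and let $f^{(m)}$ be the best $m$-term approximation of $f$ in it. For $\alpha>0$ consider the compressible class of [3], with its constants set to one:
$$\mathcal F_\alpha=\{f:\ \|f\|_n\le1,\ \ \|f-f^{(m)}\|_n\le m^{-\alpha}\text{ for all }m\ge1\}.$$
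For i.i.d. noise with law $P$, the minimax risk is
$$R_k(P)=\inf_{\hat f}\ \sup_{f^*\in\mathcal F_\alpha}E\|\hat f-f^*\|_n^2,$$
where the estimator may depend on $P$. Define, for real $K>0$,
$$H(r)=r^{-1/\alpha}\log n,\qquad \rho(K)=\inf\{r\in(0,1]:\ K\iota(r)\ge H(r)\},$$
with $\rho(K)=1$ if the set is empty.

**Theorem 2** *Let $\alpha,\gamma>0$. There are constants $C$ and $k_0$, depending only on $\alpha$ and $\gamma$, such that for all $k\ge k_0$, all $n\ge k^{1+\gamma}$ and every probability law $P$,*
$$C^{-1}\rho(Ck)^2\le R_k(P)\le C\rho(k/C)^2 .$$

The constants do not depend on $P$, so the law may change with $k$. For a fixed law we obtain explicit rates.

**Corollary 1** *In Theorem 2, suppose that $\log n\le k$ and $\iota(r)\asymp r^\beta$ on $(0,1]$. Then*
$$R_k(P)\asymp(k/\log n)^{-2\alpha/(\alpha\beta+1)} .$$

Every law with finite Fisher information, including the Gaussian and Cauchy laws, has $\beta=2$. A uniform law has $\beta=1$, and every law with an atom has $\beta=0$ (see Section VI).

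The next two theorems concern unknown noise. For $\sigma\ge1$, let $\mathcal P_\sigma$ be the set of all laws with $P(|w|>x)\le2e^{-x/\sigma}$ for $x>0$.

**Theorem 3** *There are codes $\mathcal F$ and $\mathcal Q$, not depending on $P$, $\sigma$ or $\alpha$, with the following property. Let $0<\alpha<1$, $\gamma>0$, $\sigma\ge1$ and $0<\epsilon\le2^{-1/\alpha}/2000$. For $k\ge k_0$, $n\ge k^{1+\gamma}$ and every $P\in\mathcal P_\sigma$,*
$$\sup_{f^*\in\mathcal F_\alpha}E\|\hat f_k-f^*\|_n^2\ \le\ C\rho(k/C)^2\ \le\ C'R_{\lfloor k/C'\rfloor}(P),$$
*where $C,C',k_0$ depend only on $\alpha,\gamma,\sigma,\epsilon$. For $\alpha=1$ the same holds with $k/\log^2k$ in place of $k$ in the two bounds. The first inequality also holds for independent noises whose average law is $P$.*

**Theorem 4** *Let $\alpha>1$, $\gamma>0$ and $k^{1+\gamma}\le n\le k^{1/\gamma}$. For $k\ge k_0$ there is a finite family $\mathcal P$ of symmetric laws, with continuous densities between $1/2$ and $3/2$ times the standard normal density, such that*
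$$R_k(P)\le C(k/\log n)^{-2\alpha}\quad\text{for every }P\in\mathcal P .$$
*However, if $k\le k'\le k^{1+\delta}$, every single estimator $\hat f$ based on $k'$ projections satisfies*
$$\max_{P\in\mathcal P}\ \sup_{f^*\in\mathcal F_\alpha}E\|\hat f-f^*\|_n^2\ge C^{-1}(k'/\log n)^{-2\alpha/(2\alpha+1)} .$$
*The positive constants $C,\delta,k_0$ depend only on $\alpha$ and $\gamma$.*

The location of the transition has a simple explanation. At resolution $r$ the signal has about $r^{-1/\alpha}$ significant coefficients, and the noise density has about $1/r$ degrees of freedom. The noise is the cheaper of the two to describe when $\alpha<1$.

## III. Oracle Inequality

In this section we prove Theorem 1. We use two inequalities, proved as Lemmas 1 and 2 in the Appendix.

First, let $V\sim P_r$, and let $Z$ be an independent centered Gaussian variable of variance at least $2r^2$. For every density $q$,
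$$E\sqrt{\frac{q(V+Z)}{p_r(V)}}\le\exp\Big(-\frac{\iota(\sqrt2\,r)}{24}\Big). \tag{4}$$
Second, let $A,A'$ be jointly Gaussian and centered, each of variance $r^2$, and independent of $w\sim P$. Whatever their correlation,
$$E\Big(\frac{p_r(w+A')}{p_r(w+A)}\Big)^\lambda\le\exp\big(10\lambda^2\iota(r)\big),\qquad 0<\lambda\le1/5 . \tag{5}$$

Put $r^2=s^2+\|f_0-f^*\|_n^2$, so that $s\le r\le\sqrt2\,s$. Since $\iota(r)/r^2$ is nonincreasing,
$$\iota(r)\le2\iota(s),\qquad \iota(\sqrt2\,r)\ge\iota(2s)/2 .$$
The residuals of the pair $(f_0,s)$ are $w_j+A_j$, where $A_j=\phi_j^T(f^*-f_0)+s\xi_j$ has variance $r^2$.

Call $(f,d)$ *far* if $\|f-f^*\|_n\ge3s$. Its residuals are $w_j+B_j$, where $B_j=\phi_j^T(f^*-f)+d\xi_j$ has variance $b^2\ge3r^2$. For the analysis only, introduce further independent standard normal variables $\xi_j'$ and set
$$A_j'=\frac{r^2}{b^2}B_j+r\sqrt{1-\frac{r^2}{b^2}}\ \xi_j',\qquad Z_j=B_j-A_j' .$$
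Then $A_j'$ and $Z_j$ are independent, with variances $r^2$ and $b^2-r^2\ge2r^2$. Split the log likelihood ratio as
$$\log\frac{q(w_j+B_j)}{p_r(w_j+A_j)}=\underbrace{\log\frac{q(w_j+A_j'+Z_j)}{p_r(w_j+A_j')}}_{U_j}+\underbrace{\log\frac{p_r(w_j+A_j')}{p_r(w_j+A_j)}}_{U_j'} .$$

For any nonnegative function $h$, the inequality of arithmetic and geometric means gives $\prod_jEh(w_j)\le(\int h\,dP)^k$. Hence (4) and (5) bound the exponential moments of $\sum U_j$ and $\sum U_j'$ even when the noise laws differ. Apply Markov's inequality, with $\lambda=2\epsilon$ in (5), and take union bounds weighted by the code lengths. With probability at least $1-2e^{-t}$, for all far $(f,d)$ and all $q$,
$$\sum_jU_j\le-\frac{k\iota(2s)}{24}+2\big(c(f)+c(q)+\log k+t\big),$$
$$\sum_jU_j'\le40\epsilon k\iota(s)+\frac{c(f)+\log k+t}{2\epsilon}.$$

Let $W=-\sum_j\log p_r(w_j+A_j)$. Add the two bounds and use $2+1/(2\epsilon)\le1/\epsilon$. The criterion (2) at every far candidate is then at least
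$$W+k\Big(\frac{\iota(2s)}{24}-40\epsilon\iota(s)\Big)-\frac{\log k+t}{\epsilon}.$$
At $(f_0,s)$ with the best $q$, it is at most $W+D(s)+c(f_0)/\epsilon$. By (3) this is strictly smaller. Condition (3) also shows that neither $f_0$ nor this $q$ was discarded. So the minimizer is not far. ∎

## IV. Error Bounds for Compressible Signals

In this section we prove the upper bound of Theorem 2 and deduce Theorem 3. Throughout, $k$ is large.

For integers $m,l\ge1$, put in $\mathcal F$ every $f$ with $\|f\|_n\le1$ that has at most $m$ nonzero coefficients, all multiples of $2^{-l}\sqrt n$. Give it the length $m\log(2^{l+2}n)+m+l$, minimized over the admissible $m,l$. These lengths satisfy $\sum e^{-c(f)}\le1$.

Let $f^*\in\mathcal F_\alpha$ and $k^{-\alpha}/2\le s\le1/2$. Keep the $m=\lceil(2/s)^{1/\alpha}\rceil$ largest coefficients and round them toward zero, using the smallest $l$ with $2^{-l}\sqrt m\le s/2$. This gives $f_0\in\mathcal F$ with
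$$\|f_0-f^*\|_n\le s,\qquad c(f_0)\le C_\alpha H(s). \tag{6}$$

Next we choose the scale. Let $K'=2^{2+1/\alpha}K\le k$. We may assume $\rho(K)<1$, since the squared error never exceeds $4$. Take $r\le\min\{1,2\rho(K)\}$ with $K\iota(r)\ge H(r)$. The power of two $r'\in(r/2,r]$ then satisfies $K'\iota(r')\ge H(r')$. Let $2s$ be the smallest power of two with this property. Because $\iota\le1$, it exists, and
$$k^{-\alpha}/2\le s\le\min\{1/2,\rho(K)\}.$$
In particular $s\in\mathcal S$. Minimality gives
$$\iota(s)<H(s)/K'\le2^{1/\alpha}\iota(2s).$$
For $\epsilon\le2^{-1/\alpha}/2000$, the right side of (3) is therefore at least $k\iota(2s)/48\ge kH(2s)/(48K')$.

Take $t=H(s)$, and suppose that
$$D(s)\le AH(s) \tag{7}$$
for some $A\ge1$. By (6), condition (3) holds when $K=k/(CA)$ with $C=C(\alpha,\epsilon)$ large enough. Theorem 1 then gives
$$E\|\hat f_k-f^*\|_n^2\le9s^2+8e^{-H(s)}\le C_\alpha s^2\le C_\alpha\,\rho\big(k/(CA)\big)^2 . \tag{8}$$
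It remains to verify (7).

*Known noise.* Let $\mathcal Q$ consist of the densities $p_v$ with $v=e^{-i/k}$, $i\ge0$, with lengths $2\log(i+2)$. Since $p_r\le(v/r)p_v$ for $v\ge r$, we get $D(s)\le C_\alpha\log k\le C_\alpha H(s)$. Now (8) is the upper bound of Theorem 2.

*Unknown noise.* Lemma 3 in the Appendix gives a fixed code $\mathcal Q$ for which
$$D(s)\le Cs^{-1}\log^3k$$
for all $P\in\mathcal P_\sigma$ and $k^{-\alpha}/2\le s\le1/2$. For $\alpha=1$, this is (7) with $A=C\log^2k$.

For $\alpha<1$ we claim that $A=1$ suffices. We need $Cs^{1/\alpha-1}\log^3k\le\log n$, which is clear if $\log n\ge\log^4k$. Otherwise, (1) and $\operatorname{var}(w)\le4\sigma^2$ give
$$s\le\rho(K)\le C(\log^4k/k)^{\alpha/(2\alpha+1)},$$
and the requirement again holds for large $k$.

This proves the first inequality of Theorem 3. The second follows from the lower bound of Theorem 2, since $\rho$ is nonincreasing. ∎

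## V. Lower Bounds

The usual argument bounds the information in a sample by the capacity of the noise channel. That capacity can be infinite here. We instead place signal components at many scales, and show that the finer components blur the noise for the coarser ones.

### A. A Multiscale Prior

By rotation invariance we may work in the standard basis. Put $\theta=f^*/\sqrt n$ and $x_j=\sqrt n\,\phi_j$, so that $y_j=x_j^T\theta+w_j$ with $x_j\sim N(0,I)$. A *column* is the list of the $k$ values of one coordinate of the $x_j$.

Given an integer $4\le m\le k/2$, let $m_i=2^im$ and $s_i=b\,m_i^{-\alpha}$. Let $\ell\ge1$ be the first index with $m_\ell\ge k$. For $0\le i\le\ell$, level $i$ consists of $m_i$ *sections*. All sections are disjoint sets of $L=\lfloor n/(8k)\rfloor$ coordinates. There are fewer than $4k$ of them, and $\log L\ge c_\gamma\log n$ for large $k$.

In each section of level $i$, independently choose one coordinate uniformly and give it the value $s_i/\sqrt{m_i}$. All other coordinates are zero. Call the result $\theta$, and call its level-$0$ part $\theta^0$.

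Choose $b=b(\alpha)$ so small that
$$\tau^2:=s_\ell^2/4+\sum_{i=0}^\ell s_i^2<m^{-2\alpha},$$
and that $\sqrt n(\theta+z)\in\mathcal F_\alpha$ whenever $z$ has at most $16k$ nonzero entries and $\|z\|\le2s_\ell$. To see that the latter is possible, consider approximation by $m'<20k$ terms. Let $i\le\ell$ be the largest index with $m_i\le m'$, or $0$ if there is none. Keeping the levels below $i$ leaves an error of at most $C_\alpha s_i$, and $m'\le20m_i$. For $m'\ge20k$ the error is zero.

We need two facts about this prior. The first is that
$$I(\theta^0;\text{data})\le\frac m{16}\log L \tag{9}$$
forces every estimator to err by at least $s_0/2$ on the coordinates of level $0$, with probability at least $1/2$. Indeed, decode each section by the largest entry of the estimate. Each wrong section contributes at least $s_0^2/(2m)$ to the squared error. A fixed guess is right in at least half the sections with probability at most $2^mL^{-m/2}\le L^{-m/4}$. By Fano's inequality, a guess based on the data does so with probability at most
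$$\frac{(m/16)\log L+\log2}{(m/4)\log L}\le\frac12 .$$

For the second fact, let $\theta'$ agree with $\theta$ on level $0$ and be an independent copy elsewhere. Let $S$ be the set of sections on which they agree. Fix $\kappa\le1/2$ with $\kappa m$ a positive integer. Say that $S$ has *type* $i\in\{1,\dots,\ell\}$ if $i$ is the first level at which $S$ omits at least $\kappa m_i$ sections. If there is no such level, its type is $\ell+1$. Type $i\ge2$ requires agreement on at least half of level $i-1$. The probabilities $\pi_i$ of the types therefore satisfy
$$\pi_1\le1,\qquad \pi_i\le L^{-m_i/8}\quad(2\le i\le\ell+1). \tag{10}$$

### B. Known Noise

We prove the lower bound of Theorem 2. The constants $\kappa$, $\eta$ and $m_*$ will be chosen in that order, depending only on $\alpha$ and $\gamma$, with $1/\kappa$ an integer.

Put $r=\rho(k/\eta)$. Let $m$ be the smallest multiple of $1/\kappa$ that is at least $\max\{m_*,r^{-1/\alpha}\}$. Since $r^{-1/\alpha}\le\max\{1,k/(\eta\log n)\}$, we have $m\le k/2$ for large $k$. Moreover $s_0\ge r/C$ and $\tau<r$, so
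$$k\iota(v)\le\eta H(v)\qquad(0<v\le\tau). \tag{11}$$

*Step 1: initial smoothing.* Add to $\theta$ a vector $z$ with i.i.d. $N(0,s_\ell^2/(16k))$ entries on $16k$ unused coordinates. With probability $1-o(1)$ we have $\|z\|\le2s_\ell$, so the signal lies in the class.

With probability at least $1-e^{-k/2}$, the corresponding $k\times16k$ block of the design has smallest singular value at least $2\sqrt k$ [20]. Given such a block, $z$ contributes to the samples a Gaussian vector whose covariance is known and at least $u^2I$, where $u=s_\ell/2$. The data can then be simulated from the model with signal $\theta$ and i.i.d. noise $P_u$, by adding further Gaussian noise. It suffices to prove (9) in this reduced model, for then $R_k(P)\ge(1/2-o(1))s_0^2/4$.

*Step 2: averaging over unused columns.* Take as reference the law under which the $y_j$ are i.i.d. $P_\tau$ and independent of the design. For a set $S$ of sections, let $\theta_S$ be the restriction of $\theta$ to $S$, and put
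$$v_S^2=\tau^2-\|\theta_S\|^2,\qquad \Lambda_S=\prod_{j=1}^k\frac{p_{v_S}(y_j-x_j^T\theta_S)}{p_\tau(y_j)} .$$
Mutual information is at most the average divergence from any fixed law. Hence
$$I(\theta^0;\text{data})\le E\log E_{\theta'}\prod_j\frac{p_u(y_j-x_j^T\theta')}{p_\tau(y_j)} .$$
Given $\theta$, the columns outside its support are independent of the samples and of the columns on its support. If $\theta'$ has agreement set $S$, averaging the product over the outside columns turns it into $\Lambda_S$. Writing $\pi(S)$ for the probability of $S$, Jensen's inequality gives
$$I(\theta^0;\text{data})\le E\log\sum_S\pi(S)\Lambda_S . \tag{12}$$

*Step 3: reduction to few sets.* For $S$ of type $i\le\ell$, select $\kappa m_i$ sections of level $i$ that $S$ omits. Let $\bar S\supseteq S$ consist of all sections except these. For type $\ell+1$, let $\bar S$ consist of all sections. Type $i$ produces at most $(e/\kappa)^{\kappa m_i}$ different sets $\bar S$, and each has $v_{\bar S}^{-1/\alpha}\le C_\kappa m_i$.

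Given $\theta$, the variable $\Lambda_{\bar S}$ is the likelihood ratio of the samples and the columns supporting $\theta_{\bar S}$, relative to the reference law. The variable $\Lambda_S$ depends only on these quantities and has reference mean one. Thus $E[\Lambda_S/\Lambda_{\bar S}]=1$. Let $M_i$ be the largest $\Lambda_{\bar S}$ produced by type $i$. It follows that
$$\sum_S\pi(S)\Lambda_S\le\sum_i\pi_iM_iY_i,\qquad Y_i\ge0,\quad EY_i=1,$$
where $Y_i$ is the weighted average of $\Lambda_S/\Lambda_{\bar S}$ over type $i$.

Let $0<\lambda\le1$. Apply to (12) Jensen's inequality, the subadditivity of $x^{\lambda/2}$, and the Cauchy–Schwarz inequality with $EY_i^\lambda\le1$. This gives
$$I(\theta^0;\text{data})\le\frac2\lambda\log\sum_i\big(\pi_i^\lambda\,EM_i^\lambda\big)^{1/2}. \tag{13}$$

*Step 4: summation.* Set $T=n^{2\alpha+2}$ and $\lambda=1/\log T$, so that $\lambda\log L\ge c_1(\alpha,\gamma)>0$. Since $\tau/u\le C_\alpha k^\alpha$, Lemma 4 in the Appendix and (11) give, for large $k$,
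$$\log E\Lambda_{\bar S}^\lambda\le4\lambda k\int_{v_{\bar S}}^\tau\iota(v)\frac{dv}v+1\le2\eta\,v_{\bar S}^{-1/\alpha}+1 .$$
Therefore
$$\log EM_i^\lambda\le\big(\kappa\log(e/\kappa)+2\eta C_\kappa\big)m_i+1 .$$
Choose $\kappa$ and then $\eta$ so that the coefficient of $m_i$ is at most $c_1/64$. By (10), the sum in (13) is at most
$$e^{1/2}\Big(e^{c_1m/64}+\sum_{i\ge2}e^{-c_1m_i/32}\Big)\le e^{c_1m/32}$$
when $m_*$ is large. So (13) is at most $c_1m/(16\lambda)\le(m/16)\log L$, which is (9).

This completes the proofs of Theorems 2 and 3. Corollary 1 follows by solving $kr^\beta=H(r)$. ∎

### C. Unknown Noise

We prove Theorem 4. Let $g$ be the standard normal density and let $N=\lfloor c_2(k/\log n)^\alpha\rfloor$. For signs $\zeta\in\{\pm1\}^N$, define
$$p^\zeta=g+\sum_{a=1}^N\zeta_ah_a,\qquad h_a(x)=\frac{\sin(2\pi N|x|)}{10}\,\mathbf 1\Big\{\frac{a-1}N\le|x|<\frac aN\Big\}.$$
Since $g(1)>1/5$, these densities have the stated properties. They form the family $\mathcal P$.

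*The law is known.* Each $p^\zeta$ is $2N$-Lipschitz, so smoothing at scale $r=1/(40N)$ changes it by at most $1/20$. For large $N$, the smoothed values at the two quarter points of each cell then differ by at least $1/20$. By (1), $\iota(r)\ge800^{-2}$. For small $c_2$ this gives $\rho(k/C)\le1/(40N)$, and Theorem 2 yields the first claim.

*The law is unknown.* Take $\delta=\min\{\gamma/2,(\alpha-1)/4\}$, and from now on write $k$ for $k'$. Then $n$ still exceeds a fixed power of $k$ greater than one, and
$$k^2N^{-1-1/\alpha}\to0,\qquad k/N\to0 . \tag{14}$$
Draw $\zeta$ uniformly. Draw $\theta$ from the prior of Section V-A, with $\kappa=1/2$ and $m$ the smallest even integer above $C_2(k/\log n)^{1/(2\alpha+1)}$. It suffices to prove (9).

Take as reference the law under which the $y_j$ are i.i.d. standard normal and independent of the design. Divergence is at most the logarithm of the reference second moment of the likelihood ratio. Thus
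$$I(\theta^0;\text{data})\le\log E_{\theta,\theta',\zeta,\zeta'}\,\Xi^k,\qquad \Xi=E_x\int\frac{p^\zeta(y-U)\,p^{\zeta'}(y-U')}{g(y)}\,dy,$$
where $U=x^T\theta$, $U'=x^T\theta'$, and $\zeta'$ is an independent copy of $\zeta$.

Expand the product in $\Xi$. The purely Gaussian term is $Ee^{UU'}\le Ee^{U^2}\le1+2\tau^2$. One cross term equals
$$\sum_a\zeta_a\int h_a(t)\,Ee^{(t+U)U'-U'^2/2}\,dt .$$
It is $O(1/N)$, because $h_a$ integrates to zero on each of its two cells and the expectation has a bounded derivative for $|t|\le1$. The other cross term is similar. The remaining term is $\zeta^TQ\zeta'$, where
$$Q_{aa'}=\int h_a(t)\,E\,\frac{h_{a'}(t+U-U')}{g(t+U)}\,dt .$$

For $|t|\le1$ we have $1/g(t+U)\le Ce^{U^2}$. Hence the absolute row sums of $Q$ are at most $C/N$. By symmetry so are the column sums, and therefore $\|Q\|_{\rm op}\le C/N$.

Let $d=\|\theta-\theta'\|$. Tilting by $e^{U^2}$ leaves $(U,U')$ Gaussian and increases its covariance. Under the tilted law, $U-U'$ thus has a density bounded by $1/d$. This gives $|Q_{aa'}|\le(C/N)\min\{1,1/(Nd)\}$. Since $\sum|Q_{aa'}|\le C$ and $\alpha>1$,
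$$\|Q\|_F^2\le\frac CN\min\Big\{1,\frac1{Nd}\Big\}\le C\min\big\{N^{-1},\,N^{-1-1/\alpha}d^{-1/\alpha}\big\}. \tag{15}$$

The form $\zeta^TQ\zeta'$ is a Rademacher chaos. By $\cosh t\le e^{t^2/2}$, replacing first $\zeta$ and then $\zeta'$ by standard Gaussian vectors can only increase its exponential moment. Since $k\|Q\|_{\rm op}\to0$,
$$E_{\zeta,\zeta'}e^{k\zeta^TQ\zeta'}\le\det(I-k^2Q^TQ)^{-1/2}\le e^{k^2\|Q\|_F^2}.$$
For type $i\le\ell$ we have $d\ge s_i$, so (14) and (15) give $k^2\|Q\|_F^2\le m_i$ for large $k$. For type $\ell+1$ the same follows from $Ck^2/N\le k\le m_{\ell+1}$. Using $\Xi^k\le e^{k(\Xi-1)}$ and (10),
$$I(\theta^0;\text{data})\le2k\tau^2+\frac{Ck}N+\log\sum_i\pi_ie^{m_i}\le2km^{-2\alpha}+2m+2 .$$
For large $C_2$ and $k$, this is at most $(m/16)\log L$. The worst-case risk is therefore at least $s_0^2/8$, which has the stated order. ∎

## VI. Applications

One application proposed in [3] is A/D conversion. An unsaturated uniform quantizer with step $\Delta\le1$ and subtractive dither adds independent uniform noise to each projection [21]. For this law $\iota(r)$ depends only on $r/\Delta$. Each of the two edges contributes $\asymp r/\Delta$ when $r\le\Delta$, and (1) covers $r\ge\Delta$. So $\iota(r)\asymp\min\{1,r/\Delta\}$. Under the conditions of Theorem 2, with $\log n\le k$,
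$$R_k\asymp\max\Big\{\Big(\frac{\Delta\log n}k\Big)^{2\alpha/(\alpha+1)},\ \Big(\frac{\log n}k\Big)^{2\alpha}\Big\}.$$
At a fixed step size, this is smaller by a power of $k/\log n$ than the bound obtained from the variance alone.

A second application is sensing under interference that has no statistical model. Let $w$ be any sequence that is bounded by a constant and fixed independently of the projections. Suppose that a fraction $p$ of its entries are equal, for example because the interferer is sometimes silent. Its empirical law has an atom of mass at least $p$, so (1) gives $\iota(r)\ge2p^2/\pi$ at every scale. For $\alpha<1$, under the conditions of Theorem 3, the squared error is $O((p^2k/\log n)^{-2\alpha})$. The decoder need not know $p$, the common value, or which samples take it.

## VII. Conclusions and Future Work

For Gaussian projections of long compressible signals, the optimal accuracy in any i.i.d. noise is the smallest $r$ with $k\iota(r)\gtrsim r^{-1/\alpha}\log n$. For laws with exponential tails, this accuracy can be reached without knowing the law when $\alpha<1$, and in general cannot when $\alpha>1$.

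Several questions remain. The estimator (2) is an exhaustive search, and we make no claim about efficient computation. The proofs use the exact Gaussianity of the projections and do not cover the Rademacher projections of [3]. We do not know whether a logarithmic loss is necessary at $\alpha=1$. Finally, Theorem 4 leaves room for adaptation over smaller families of noise laws when $\alpha>1$. Theorem 1 gives a sufficient condition for this through $D(s)$, and it would be useful to have a matching necessary one.

## Appendix

### A. The Two Moment Bounds

**Lemma 1** *Inequality (4) holds.*

*Proof:* Let $h=\sqrt{p_r}$. Let $\mu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $h$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$E\sqrt{\frac{q(V+Z)}{p_r(V)}}=\int\sqrt{q(y)}\,Eh(y-Z)\,dy\le\Big(\int e^{-2r^2\omega^2}d\mu(\omega)\Big)^{1/2}. \tag{16}$$
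Put $p=p_{\sqrt2r}$, so that $p(y)=Eh^2(y+rG)$. Then
$$2rp'(y)=E\big[G\big(h^2(y+rG)-h^2(y-rG)\big)\big].$$
Factor the difference of squares and apply the Cauchy–Schwarz inequality:
$$r^2p'(y)^2\le p(y)\,E\big[G^2\big(h(y+rG)-h(y-rG)\big)^2\big].$$
Divide by $p(y)$ and integrate. With $a=2r\omega$,
$$\frac{\iota(\sqrt2\,r)}2\le2\int E[G^2(1-\cos aG)]\,d\mu=2\int\big(1-(1-a^2)e^{-a^2/2}\big)d\mu\le6\int\big(1-e^{-a^2/2}\big)d\mu .$$
The last step uses $xe^{-x}\le1-e^{-x}$. Hence the last integral in (16) is at most $1-\iota(\sqrt2\,r)/12$. ∎

The next proof rests on the fact that the smoothed score of any noise satisfies a Bernstein moment condition. Bounds of this kind appear in [9]. We combine one with the Gaussian rotation argument of Maurey and Pisier [22].

**Lemma 2** *Inequality (5) holds.*

*Proof:* Let $\psi=rp_r'/p_r$ and $V=w+rG$. Differentiating under the integral gives
$$\psi(y)=-E[G\mid V=y],\qquad r\psi'(y)=\operatorname{var}(G\mid V=y)-1\ge-1 . \tag{17}$$
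In particular $\psi(V)$ and $\psi'(V)$ have moments of all orders, which justifies integration by parts. For $l\ge1$,
$$E\psi(V)^{2l+2}=r\int\psi^{2l+1}p_r'=-(2l+1)E\big[\psi(V)^{2l}\,r\psi'(V)\big]\le(2l+1)E\psi(V)^{2l}.$$
Thus $E\psi(V)^{2l}\le\iota(r)EG^{2l}$. Summing the exponential series, for $0\le a\le1/2$,
$$Ee^{a\psi(V)^2/2}\le1+\iota(r)\big((1-a)^{-1/2}-1\big)\le1+a\,\iota(r). \tag{18}$$

Let $G_t=G\cos t+G'\sin t$, where $G'$ is another independent standard normal variable. The pair $(A,A')$ has the law of $(rG_0,rG_\vartheta)$ for some $\vartheta\in[0,\pi]$, and
$$\log\frac{p_r(w+rG_\vartheta)}{p_r(w+rG_0)}=\int_0^\vartheta\psi(w+rG_t)\,\dot G_t\,dt .$$
For each $t$, the variables $G_t$ and $\dot G_t$ are independent and standard normal. By Jensen's inequality, the left side of (5) is at most $Ee^{\lambda^2\pi^2\psi(V)^2/2}$. Apply (18) with $a=\pi^2\lambda^2$. ∎

### B. A Universal Code for the Noise

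Entropy bounds for Gaussian mixtures are classical [23]. We need the following one-sided form.

**Lemma 3** *There are a code $\mathcal Q$ and an absolute constant $C$ with the following property. For all $k\ge2$, $\sigma\ge1$, $P\in\mathcal P_\sigma$ and $0<r\le1$, some $q\in\mathcal Q$ satisfies*
$$p_r\le(1+1/k)\,q,\qquad c(q)\le C\,\frac\sigma r\,\log^3\frac{2k\sigma}r .$$

*Proof:* For positive integers $a,l,M$, divide $[-M,M)$ into cells of length $2^{-l}$. On the cell with center $x_0$, choose a polynomial $\Pi$ of degree less than $a$ in the variable $2^l(x-x_0)$, with coefficients in $2^{-a}\mathbb Z\cap[-1,1]$. Put $\tilde q=2^l(\Pi+2^{2-a})_+$ on the cells and $\tilde q(x)=2^{-a}x^{-2}$ elsewhere.

Let $\mathcal Q$ contain all the densities $\tilde q/\int\tilde q$. Assign as length $a+l+M$ plus the logarithm of the number of choices for the given $a,l,M$. These lengths satisfy $\sum e^{-c(q)}\le1$ and are at most $Ca^22^lM$.

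Given $r$, choose $l$ with $r/2\le2^{-l}<r$. Fourier inversion gives $|p_r^{(i)}|\le i!\,r^{-i-1}$. So the Taylor coefficients of $2^{-l}p_r$ in the cell variable lie in $[-1,1]$. Truncating and rounding them changes $2^{-l}p_r$ by at most $3\cdot2^{-a}$. The resulting function satisfies
$$p_r\le\tilde q\le p_r+7\cdot2^{l-a}\quad\text{on }[-M,M).$$

Take $a=\lceil C_1\log(2k\sigma/r)\rceil$ with $C_1\ge1$, and $M=\lceil C_0\sigma a\rceil$. For a large absolute constant $C_0$ and all $|x|\ge M$,
$$p_r(x)\le r^{-1}\big(2e^{-|x|/(2\sigma)}+e^{-x^2/8}\big)\le2^{-a}x^{-2}.$$
Thus $p_r\le\tilde q$ everywhere. Finally, $\int\tilde q\le1+14M2^{l-a}+2^{1-a}\le1+1/k$ when $C_1$ is large. ∎

### C. Moments of a Partial Likelihood Ratio

**Lemma 4** *Let $0<v<\tau$. Let $V\sim P_v$ and $U\sim N(0,\tau^2-v^2)$ be independent, and put $\Lambda=p_v(V)/p_\tau(V+U)$. For $T\ge e$ and $\lambda=1/\log T$,*
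$$E\Lambda^\lambda\le1+4\lambda\int_v^\tau\iota(r)\frac{dr}r+\frac{e\tau^2}{v^2T}.$$

*Proof:* We first check de Bruijn's identity without moment assumptions on $P$. Let $B_t$ be a Brownian motion independent of $w$, and let $F_t=\log p_{\sqrt t}$. By Itô's formula and the heat equation, $F_t(w+B_t)$ has drift $F_t''+(F_t')^2/2$. By (17), these derivatives have uniformly bounded moments along the path for $v^2\le t\le\tau^2$. So the stochastic integral has mean zero. Integration by parts shows that the drift has mean $-\iota(\sqrt t)/(2t)$. Hence
$$I:=E\log\Lambda=\int_v^\tau\iota(r)\frac{dr}r .$$

Next, $\Lambda$ is the likelihood ratio of the joint law of $(U,V+U)$ to the product of its marginals. So $E\Lambda-1$ is their $\chi^2$ divergence. By data processing, it is at most the corresponding divergence for the Gaussian pair $(U,U+vG)$. This gives $E\Lambda\le\tau^2/v^2$.

For $0<x\le T$ we have the elementary inequality
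$$x\log^2x\le(2+\log T)(x\log x-x+1).$$
Integrating it against the product law gives $E[\log^2\Lambda;\,\Lambda\le T]\le3I/\lambda$.

On $\{\Lambda\le T\}$ use $\Lambda^\lambda\le1+\lambda\log\Lambda+\lambda^2\log^2\Lambda$. On $\{\Lambda>T\}$ use $\Lambda^\lambda\le e\Lambda/T$ and $1+\lambda\log\Lambda\ge0$. Taking expectations gives $E\Lambda^\lambda\le1+4\lambda I+eE\Lambda/T$. ∎
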